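# Preserving All Singular Values of a Sparse Matrix in Almost-Linear Time and Constant MapReduce Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be a real $m\times n$ matrix with at most $L$ nonzeros per row, where $L$ is fixed. For every fixed $\delta>0$ we select and rescale $O(n^{1+\delta}/\epsilon^2)$ rows of $A$, using $O(mn^\delta)$ arithmetic operations. The sample preserves $A^TA$ to within $1\pm\epsilon$ in every direction, up to an additive term $2^{-n^{\Omega(1)}}\|A\|^2$. The entries of $A$ are arbitrary. Earlier almost-linear algorithms needed special structure, such as that of a graph, and the general algorithms cost at least $n^2$.

When the additive term is inverse polynomial, the algorithm runs in a constant number of MapReduce rounds with reduce-key complexity $O(m^\delta)$. The same bounds hold when each row meets $L$ blocks of $n^{\Omega(1)}$ columns. They therefore cover families of matrices for which solving linear systems is as hard as solving arbitrary ones.

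## 1 Introduction

Sampling is the standard way to shrink a tall sparse matrix before computing with it. The DIMSUM scheme of Bosagh Zadeh and Carlsson [2] samples with probabilities that depend only on column norms, and approximates $A^TA$ to within $\epsilon\|A^TA\|$ in spectral norm. This gives relative error for singular values comparable to the largest one. It says little about the small ones, which govern the least-squares problem raised at the end of [2].

To preserve all singular values one wants a small matrix $\tilde A$ with $\|\tilde Ax\|^2=(1\pm\epsilon)\|Ax\|^2$ for every $x$. Sampling rows by leverage scores achieves this [5, 18], but the scores are found by solving linear systems. For the incidence matrix of a graph, such a sample can be found in nearly linear time [19]. With three arbitrary nonzeros per row, linear systems are already as hard as in general [12]. To our knowledge, no sampling algorithm with cost below $n^2$ was known for this case.

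We show that the sample can be found without solving these systems. In almost-linear time, we partition the rows of any matrix with $L$ nonzeros per row into $O(n^\delta)$ classes. It then suffices to sample uniformly within each class.

The main result is Algorithm 1, with the accuracy guarantee of Theorem 1 and the cost bounds of Theorem 8. The proof has two parts. The first looks only at the sparsity pattern, and divides the rows into pieces on which certain random walks mix in constantly many steps. The second shows that on such a piece, whatever the entries are, ill-conditioning can be removed by a constant number of levels of low-rank corrections.

## 2 Formal Preliminaries

The rows of $A$ are $r_1,\dots,r_m$, and $m\ge n$. The columns are partitioned into *blocks* of at most $d$ columns, and the nonzeros of each row lie in at most $L$ blocks. The setting of [2] is $d=1$. We write
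$$r_i=r_i^1+\dots+r_i^L,$$
where the *part* $r_i^l$ is supported in block $j_l(i)$. A part may be zero, and its block is then arbitrary.

An unmarked norm is Euclidean for vectors and spectral for matrices. The letters $R,S,U,V$ denote nonempty subsets of $[L]$. Constants may depend on $L$ and $\delta$, and inequalities between powers of $m$ are meant for large $m$. "With high probability" means with failure probability $m^{-C}$ for any desired constant $C$.

### 2.1 Naive Computation

Rows that meet the same set of blocks have outer products in a space of dimension at most $(dL)^2$. If there are more rows than that, we can move their weights along a linear dependence until one weight becomes zero. This is Carathéodory's procedure. It costs $O((dL)^6)$ operations per row and leaves $A^TA$ unchanged.

This removes the dependence on $m$, but it can leave about $n^L$ rows. We use it only as a first step.

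### 2.2 Complexity Measures

Sequential cost is the number of arithmetic operations, including square roots and comparisons. For MapReduce we count rounds, together with the two measures used in [2]. The *shuffle size* is the total amount of data emitted. The *reduce-key complexity* is the largest amount sent to one key.

Our algorithm is a sequence of *stages*. A stage of width $w$ groups the records by a key. For each key it either sums vectors of length at most $w$, or collects at most $w$ numbers from randomly chosen records. It performs at most $w$ operations on the result and returns at most $w$ numbers to each record. Each record then performs at most $w$ operations.

A stage reduces to sorting and prefix sums. On $N$ records, with reducers that hold $M$ records, these take $O(\log_MN)$ rounds [9].

### 2.3 Related Work

For general matrices, leverage-score sampling takes $\tilde O(\mathrm{nnz}(A)+n^\omega)$ time, where $\omega$ is the exponent of matrix multiplication [4, 5]. The closest result for sparse rows is due to Ghadiri, Peng and Vempala [8]. For constant $L$ they replace $n^\omega$ by $n^{(5\omega-4)/(\omega+1)}$, up to logarithms of the condition number. In exact arithmetic, running conjugate gradients inside [5] gives $\tilde O(m+n^2)$. None of these bounds goes below $n^2$, for any value of $\omega$.

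Nearly linear algorithms are known for graphs [19], connection Laplacians [11], and matrices with two nonzeros per row [20]. In these cases they are stronger than ours. Faster sparsification has also been sought for simplicial complexes [15, 17] and cellular sheaves [10]. Chen, Khanna and Li [3] give an expander decomposition for matrix-weighted graphs, by an algorithm shown to terminate in finite time.

Kyng and Zhang [12] show that linear systems in truss matrices and two-commodity Laplacians are as hard as general linear systems. Our theorem applies to both families.

Several of our ingredients have earlier sources:

- Slow decay of collision probabilities reveals small clusters, as in Arora, Barak and Steurer [1].
- Lemma 3 uses an inequality of Nash type [14].
- Algorithm 3 runs the outlier removal of Dunagan and Vempala [6] on a sample.
- Inequality (5) is a sampling estimate of the kind introduced in [7].
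- The operators $\Delta_U$ are modeled on the expansion into connected terms in many-body spectral theory [16].

## 3 Algorithm

Let $0<\delta<1$ and $b=\delta/(10L)$. The constants $c$, $t_0$ and $t_1$ are fixed in Section 4. The parameter $\Lambda\ge1$ sets the additive error to $n^{-\Lambda}\|A\|^2$.

**Algorithm 1: Sample$(A,\epsilon,\Lambda)$**

1. Apply the reduction of Section 2.1. If at most $n$ rows remain, or $n$ is below a constant, return the remaining rows. Otherwise let $m$ now denote their number, so that $n\le m\le n^{L+1}$. Scale $A$ so that its largest entry has magnitude $1$, and undo this scaling at the end.
2. While some rows have no class:
   - Divide these rows into layouts with Split.
   - In each layout run Transfer, with all nonempty subsets of $[L]$, all packets, and $\alpha=m^{-c}$.
   - In each layout, the rows whose packets are returned form a new class.
3. Put $\gamma=m^{3b}/\epsilon^2$. Emit each row of a class of size $N$ independently with probability $p=\min(1,\gamma n/N)$, scaled by $p^{-1/2}$.

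The rest of this section defines the terms and subroutines in step 2.

### 3.1 Layouts

A *layout* is a set $\Omega$ of rows with a partition $\mathcal P_U$ and an integer $s_U\le m$ for each $U$. The sets in $\mathcal P_U$ are called $U$-cells. We require that:

- two rows share an $\{l\}$-cell exactly when they have the same value of $j_l$;
- $\mathcal P_U$ refines $\mathcal P_S$ whenever $U\subseteq S$;
- every $U$-cell has at most $s_U$ rows.

The *volume* of the layout is $\mathrm{vol}=\max_U|\mathcal P_U|s_U$.

Let $E_U$ be the $\Omega\times\Omega$ matrix with entry $1/s_U$ when two rows share a $U$-cell, and $0$ otherwise. Then $0\preceq E_U\preceq\mathrm{Id}$. A *word* is a product $E_{U_1}\cdots E_{U_k}$ with $k\ge1$, and its *support* is $U_1\cup\dots\cup U_k$.

A word is nonnegative, and its row and column sums are at most $1$. Its entries are at most $1/\min_Us_U$. If its support is $S$, it is block diagonal on the $S$-cells. Deleting rows from $\Omega$ while keeping the numbers $s_U$ can only decrease its entries.

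The layout is *regular* if for all $U,V$, all $i\in\Omega$ and all integers $t_0\le t\le t_1$,
$$\|(E_UE_VE_U)^te_i\|^2\le m^{1/\sqrt t}/s_{U\cup V}. \tag{1}$$

In the first call to Split, $\mathcal P_U$ has a single cell whenever $|U|\ge2$. Partitions and matrices always refer to the rows currently present.

**Algorithm 2: Split$(\Omega,\mathcal P)$**

1. For each $U$ in turn, divide the rows according to $\lfloor\log_2(\text{size of their }U\text{-cell})\rfloor$. In each piece let $s_U$ be the largest size of a $U$-cell. Run steps 2 and 3 separately on each final piece.
2. For all $U,V$ and $t_0\le t\le t_1$, put $S=U\cup V$, $B=E_UE_VE_U$ and $\tau=m^{-3/t}$. For $j=0,1,\dots$, as long as $p=m^{-j/t}$ exceeds $m^{1/\sqrt t}/s_S$:
   - **(a)** Put $P=E_UB^j$ and $Q=E_VP$. For each power of two $h\in[\tau^2p/8,\sqrt p\,]$, run $\lceil\tau^{-4}\rceil$ independent *trials*, described below. Remove all assigned rows, giving each to the first trial that assigned it. Call Split on the rows of each trial, after refining $\mathcal P_R$ by the assigned centre for all $R\subseteq S$.
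   - **(b)** By random projection, estimate each $\|B^{j+1}e_i\|^2$ from above within a factor $2$. Remove the rows whose estimate exceeds $m^{-(j+1)/t}$, and call Split on them.
3. Output the remaining rows as a layout.

In a trial, each row becomes a *centre* with probability $\rho=h^2/(p\log^2m)$. Each centre receives a uniform label in $\{\pm1\}^\ell$, where $\ell=\lceil\log^2m\rceil$. Let $\Xi$ be the $\Omega\times\ell$ matrix of labels, with zero rows for non-centres. Row $i$ is *assigned* to a centre if three conditions hold:

- no other centre has the same label;
- both $(P\Xi)_i$ and $(Q\Xi)_i$ have this label as their sign pattern;
- every entry of $(P\Xi)_i$ has magnitude at least $h/2$.

### 3.2 Transfers

Fix a regular layout and put $\eta=m^{-\Lambda}$. Our aim is to write most rows as well-spread combinations of rows. To make these identities exact, we add artificial rows that absorb very small errors.

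Replace row $i$ by a *packet* of $g=dL+1$ coordinates. One coordinate is the row itself, and the others are *ghosts*. Ghost $(l,a)$ has as its $l$-th part $\eta$ times the $a$-th unit vector of block $j_l(i)$, or zero if that block has fewer than $a$ columns. Its other parts are zero.

All coordinates of a packet lie in the cells of its row. We multiply each $s_U$ by $g$, so that now $s_U\le m^2$, and we define words on the coordinates as before. The volume keeps its original value.

For a vector $x$ indexed by coordinates, define its *moments* by
$$\mu_l(x)=\sum_ix_ir_i^l,\qquad \mu_U(x)=(\mu_l(x))_{l\in U}.$$

A matrix is *$(S,K)$-bounded* if its entrywise absolute value is at most $K$ times a convex combination of words of support $S$. Submatrices are extended by zeros for this purpose. The product of a $(U,K)$-bounded and a $(V,K')$-bounded matrix is $(U\cup V,KK')$-bounded.

Let $\mathcal F$ be a family closed under taking nonempty subsets, and let $I\subseteq O$ be unions of packets. A *transfer system* from $I$ to $O$ with bound $K$ consists of linear maps $T_U:\mathbb R^I\to\mathbb R^O$, for $U\in\mathcal F$, with three properties:

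- **(T1)** $\mu_U(T_Ux)=\mu_U(x)$.
- **(T2)** If $\mu_U(x)=0$, then $T_Ux=0$.
- **(T3)** The matrix $\Delta_U=\sum_{R\subseteq U}(-1)^{|U\setminus R|}T_R$ is $(U,K)$-bounded.

By inclusion–exclusion, $T_U=\sum_{R\subseteq U}\Delta_R$.

The next routine is the only place where a matrix is inverted. Its input is a $k\times s$ matrix $\phi$ whose columns satisfy $\|\phi_i\|^2\le\Phi\nu$, together with $0<\alpha_0<1$.

**Algorithm 3: Flatten$(\phi,\nu,\alpha_0)$**

1. Put $\theta_0=2k(k\log_2(1+\Phi)+1)/\alpha_0$. Draw $N=\lceil C\theta_0^2(k^2+\log m)\rceil$ columns uniformly with replacement.
2. Put $M=\nu\,\mathrm{Id}+\frac1N\sum\phi_i\phi_i^T$, summing over the surviving samples. Discard the samples with $\phi_i^TM^{-1}\phi_i>\theta_0$. Repeat this step if recomputing $M$ would at least halve its determinant.
3. With the last $M$ computed, put $I=\{i:\phi_i^TM^{-1}\phi_i\le\theta_0\}$ and $\hat M=\nu\,\mathrm{Id}+\frac1s\phi_I\phi_I^T$. Return $I$ and $H=\frac1s\phi_I^T\hat M^{-1}\phi_I$.

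Transfer adds one set to the family at a time. The constants $\beta$ and $q$ depend on the level of the recursion and are chosen in Lemma 6.

**Algorithm 4: Transfer$(\mathcal F,O,\alpha)$**

1. If $\mathcal F$ is empty, return $O$. Otherwise take a maximal $S\in\mathcal F$. Put $s=s_S$ and $J=2q\lceil(\Lambda+10)/\beta\rceil$.
2. Put $O_{J+1}=O$. For $j=J,\dots,0$, call Transfer$(\mathcal F\setminus\{S\},O_{j+1},\alpha/(2J+2))$. This gives $O_j$ and a system $T^{(j)}$ from $O_j$ to $O_{j+1}$.
3. For $y\in\mathbb R^{O_0}$ define the linear functions
$$y_0=y,\qquad z_j=(\Delta^{(j)}_Uy_j)_{U\subsetneq S},\qquad y_{j+1}=y_j-X^{(j)}y_j,$$
where $X^{(j)}=\sum_{U\subsetneq S}\Delta_U^{(j)}$.
4. In each $S$-cell form a matrix $\phi$, padded with zero columns to $s$ columns.
   - If $S=\{l\}$, let $\phi y$ be the restriction of $\mu_l(y)$ to the block of the cell.
   - Otherwise, for each $2q\le j\le J$, sample $\lceil m^{9\beta}\rceil$ coordinates of $z_j$ in the cell uniformly with replacement. Let $\phi y$ list all the sampled coordinates.
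5. Run Flatten$(\phi,\eta^2m^{-20},m^{-\beta})$ in each cell. Let $H$ be the resulting block diagonal matrix. Let $I$ consist of the packets of $O_0$ that were kept entirely.
6. Fix a packet of $O$ in every $\{l\}$-cell that meets $O$, for $l\in S$. For $y\in\mathbb R^O$, let $\Gamma y$ place the entries of $\mu_l(y)/\eta$ on the corresponding ghosts of these packets. Thus $\mu_S(\Gamma y)=\mu_S(y)$.
7. Return $I$, the restrictions to $\mathbb R^I$ of $T^{(0)}_U$ for $U\ne S$, and
$$T_Sx=x-y_J+\Gamma y_J,\qquad\text{where }y_0=x-Hx.$$

The operators are stored as compositions and are never written out as matrices.

## 4 Correctness

Besides Hoeffding's inequality and the Johnson–Lindenstrauss lemma, we use two known results.

**Theorem (row sampling [5, 18]).** Let $\lambda>0$, and suppose $\langle r_i,x\rangle^2\le u_i(\|Ax\|^2+\lambda\|x\|^2)$ for all $i$ and $x$. Keep row $i$ independently with probability $p_i\ge\min(1,Cu_i\epsilon^{-2}\log n)$, scaled by $p_i^{-1/2}$. With probability at least $1-1/n$, the resulting matrix $\tilde A$ satisfies
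$$\big|\|\tilde Ax\|^2-\|Ax\|^2\big|\le\epsilon(\|Ax\|^2+\lambda\|x\|^2)\quad\text{for all }x.$$

This is the usual leverage-score bound, applied to $A$ with the rows of $\sqrt\lambda\,\mathrm{Id}$ appended and always kept.

**Theorem (uniform convergence [13]).** For a set system of VC dimension $D$, a uniform sample of size $C\xi^{-2}(D+\log(1/p))$ gives the density of every set to within $\xi$, with probability at least $1-p$.

Our main theorem is the following.

**Theorem 1.** For every $L$ and $\delta>0$ there is $c>0$ with the following property. Suppose each row of the real $m\times n$ matrix $A$ meets at most $L$ blocks, each of at most $n^c$ columns. Let $0<\epsilon<1$ and $1\le\Lambda\le n^c$. With probability $1-O(1/n)$, Algorithm 1 returns a matrix $\tilde A$ of $O(n^{1+\delta}/\epsilon^2)$ rescaled rows of $A$ such that
$$\big|\|\tilde Ax\|^2-\|Ax\|^2\big|\le\epsilon\big(\|Ax\|^2+n^{-\Lambda}\|A\|^2\|x\|^2\big)\quad\text{for all }x.$$

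We prove it through five lemmas. Throughout, $m$ is the number of rows after step 1 of Algorithm 1.

### 4.1 The sparsity pattern

**Lemma 2.** There is $t_0=t_0(L,b)$ such that the following holds with high probability for every fixed $t_1\ge t_0$. On $m'\le m$ rows, Split has recursion depth $O(1)$. It partitions the rows into at most $m^b$ regular layouts, of total volume $m'(\log m)^{O(1)}$.

*Proof.* Fix $U,V,t$ in step 2. We show by induction that before iteration $j$, every remaining row has $\|B^je_i\|^2\le p=m^{-j/t}$. This is clear for $j=0$.

*Heavy rows are removed.* The rows of $P$ and $Q$ are nonnegative combinations of rows of $B^j$, with coefficients summing to at most $1$. So they have squared norm at most $p$. Call row $i$ *heavy* if $\sum_aP_{ia}Q_{ia}\ge\tau p$.

For a heavy row put $u_a=\min(P_{ia},Q_{ia})$. Cauchy–Schwarz gives $\tau p\le\|u\|\sqrt{2p}$, so $\|u\|^2\ge\tau^2p/2$. Since $\|u\|_1\le1$, entries below $\tau^2p/4$ contribute at most $\tau^2p/4$ to $\|u\|^2$. The other entries fall into $O(\log m)$ dyadic ranges. Hence, for one of the values $h$ in step 2(a), at least $\tau^3p/h^2$ indices $a$ have $u_a\ge h$.

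Consider a trial with this $h$, and condition on one such $a$ being a centre. The sum of $P_{ia'}^2+Q_{ia'}^2$ over the other centres $a'$ has mean at most $2\rho p$. It is therefore at most $4h^2/\log^2m$ with probability at least $1/2$.

In that event, Hoeffding's inequality shows that the other centres contribute less than $h/2$ in magnitude to every entry of $(P\Xi)_i$ and $(Q\Xi)_i$, except with probability $4\ell e^{-\log^2m/32}$. The label of $a$ is unique except with probability $m2^{-\ell}$. So, without the conditioning, $i$ is assigned to $a$ with probability at least $\rho/3$.

These events are disjoint for different $a$. A trial thus assigns $i$ with probability at least $\tau^3/(3\log^2m)$. With high probability the $\lceil\tau^{-4}\rceil$ trials remove every heavy row.

*The invariant is restored.* Deletion only decreases the entries of $P$ and $Q$. After step 2(a) we therefore have
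$$\|B^{j+1}\|_F^2\le\operatorname{tr}B^{2j+1}=\sum_{i,a}P_{ia}Q_{ia}\le\tau p|\Omega|.$$
So step 2(b) removes at most $2\tau m^{1/t}|\Omega|\le m^{-1/t}|\Omega|$ rows, and it establishes the invariant for $j+1$.

The loop ends with $j\le t$, because $s_S\le m$. As $\|B^te_i\|\le\|B^je_i\|$, inequality (1) then holds. Later deletions preserve it.

*The recursive calls are valid and smaller.* Row $i$ of $P$ depends only on the $U$-cell of $i$, and row $i$ of $Q$ only on its $V$-cell. So two rows assigned in one trial have the same centre if they share an $\{l\}$-cell with $l\in S$. The refinement in step 2(a) thus splits no $\{l\}$-cell, and it preserves the nesting of the partitions.

Suppose $P_{ia}<h/2$. To assign $i$ to $a$, the contribution of the other centres must agree in sign with the label of $a$ in all $\ell$ positions. By symmetry this has probability at most $2^{-\ell}$, so with high probability it never happens.

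Column sums of $P$ are at most $1$. For $t_0>144$, every $S$-cell in a call from step 2(a) therefore has size at most
$$2/h\le16\,m^{6/t-1/\sqrt t}s_S\le m^{-1/(2\sqrt t)}s_S.$$

*Counting.* Consider the product of $|\Omega|$ and the largest cell sizes of all the partitions. It starts at most $m^{2^L}$. A call from 2(a) divides it by at least $m^{1/(2\sqrt t)}$, and a call from 2(b) by at least $m^{1/t}$. So the depth is $O(1)$. Moreover, the calls from 2(a) along any path satisfy $\sum1/\sqrt t\le2^{L+1}$.

A call has $m^{12/t}(\log m)^{O(1)}$ children from 2(a) with parameter $t$, and $(\log m)^{O(1)}$ children from 2(b). There are $O(1)$ possible sequences of types and parameters along a path. Hence the number of calls is at most
$$m^{12\cdot2^{L+1}/\sqrt{t_0}}(\log m)^{O(1)}.$$

Each call outputs $(\log m)^{O(1)}$ layouts, so there are at most $m^b$ layouts when $t_0$ is large. By step 1, each has volume at most twice the number of rows in its call. Calls at the same depth have disjoint rows, which gives the bound on the total volume. ∎

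**Lemma 3.** For every $\beta>0$ there is an integer $q=q(L,t_0,\beta)$ such that the following holds in every regular layout, provided $t_1$ is large enough in terms of $L,t_0,\beta$. If $W$ is a product of $q$ words, each of support $S$, then every row and column of $W$ has squared norm at most $m^\beta/s_S$.

*Proof.* For $f\ge0$ put $|f|_S^2=f^TE_Sf$. This is the sum of the squared masses of $f$ on the $S$-cells, divided by $s_S$. A word with support inside $S$ increases neither $\|f\|$ nor $|f|_S$.

We claim that for every $\xi>0$ there is $a>0$ such that all words $W$ of support $S$ satisfy
$$\|Wf\|\le m^{-a}\|f\|+m^\xi|f|_S\qquad(f\ge0). \tag{2}$$

We use induction on $|S|$. Write $W=W'E_UW''$, where $W'$ is the longest prefix whose support is not $S$. We may drop $W''$. If $W'$ is empty, then $U=S$, and $\|E_Sf\|\le|f|_S$ proves the claim.

Otherwise $W'$ has support $V\subsetneq S$ with $U\cup V=S$. Put $B=E_UE_VE_U$, and choose $t\ge t_0$ with $4/t+1/\sqrt t\le\xi$. For $x\in[0,1]$ we have $x\le m^{-2/t^2}+m^{4/t}x^{2t}$. By (1) and Cauchy–Schwarz, $B^{2t}\le m^{1/\sqrt t}E_S$ entrywise. Therefore
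$$|E_Uf|_V^2=f^TBf\le m^{-2/t^2}\|f\|^2+m^{\xi}|f|_S^2.$$

Apply the induction hypothesis to $W'$ with $\xi'=\min(\xi/2,1/(2t^2))$. This gives
$$\|W'E_Uf\|\le\big(m^{-a'}+m^{-1/(2t^2)}\big)\|f\|+m^\xi|f|_S,$$
which proves (2). Only finitely many values of $t$ were used.

Now take $\xi=\beta/3$ and $q\ge1/a$. Start from $f=e_i$ and apply the $q$ words in turn. At every step $|f|_S\le s_S^{-1/2}$. So the final norm is at most $1/m+2m^\xi s_S^{-1/2}\le m^{\beta/2}s_S^{-1/2}$. This bounds the columns. The transpose of a word is a word, so it also bounds the rows. ∎

Passing to packets tensors each word with the $g\times g$ averaging matrix. This divides squared row and column norms by $g$, so Lemma 3 remains true for packets.

### 4.2 The entries

**Lemma 4.** With high probability, Flatten keeps all but $\alpha_0s$ columns, the entries of $H$ have magnitude at most $128\theta_0^2/s$, and $\|\phi_I(\mathrm{Id}-H)\|\le\sqrt{\nu s}$.

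*Proof.* The determinant of $M$ lies between $\nu^k$ and $(\nu(1+\Phi))^k$. So step 2 runs at most $k\log_2(1+\Phi)+1$ times. The values $\phi_i^TM^{-1}\phi_i$ of the surviving samples sum to at most $kN$, so each run discards at most $kN/\theta_0$ samples. In total at most an $\alpha_0/2$ fraction is discarded.

Since $M$ only decreases, the final survivors are exactly the samples in $I$. Let $M'\preceq M$ be the matrix they define. The stopping rule gives $\det M'>\det M/2$, and hence $M'\succeq M/2$.

Sets defined by two inequalities that are linear in $\phi_i\phi_i^T$ have VC dimension $O(k^2)$. So the sample gives the densities of all such sets to within $1/(16\theta_0)\le\alpha_0/2$. This proves the first claim.

Next we show that $\hat M\succeq M/(128\theta_0)$. Take $x$ with $x^TMx=1$. If $\nu\|x\|^2\ge1/4$, there is nothing to prove. Otherwise the sample average of $\langle\phi_i,x\rangle^2\mathbf 1_{i\in I}$ is at least $1/4$, and each term is at most $\theta_0$.

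It follows that at least a $1/(8\theta_0)$ fraction of the samples lie in $I$ and have $\langle\phi_i,x\rangle^2\ge1/8$. The same then holds for at least a $1/(16\theta_0)$ fraction of all columns. Thus $x^T\hat Mx\ge1/(128\theta_0)$.

Consequently $\phi_i^T\hat M^{-1}\phi_i\le128\theta_0^2$ for $i\in I$, and Cauchy–Schwarz bounds the entries of $H$. Finally, $\phi_I(\mathrm{Id}-H)=\nu\hat M^{-1}\phi_I$. Its squared norm is at most $\nu^2s\|\hat M^{-1}\|\le\nu s$. ∎

The next identity is what connects the entries to Lemma 3. After the terms belonging to proper subsets of $S$ are subtracted, only products whose supports cover $S$ remain.

**Lemma 5.** In Algorithm 4 we have $z_{j+1}=F_jz_j$, where $F_j$ is the block matrix indexed by $U,R\subsetneq S$ with
$$(F_j)_{U,R}=\begin{cases}-\Delta_U^{(j+1)}&\text{if }U\cup R=S,\\ 0&\text{otherwise.}\end{cases}$$

*Proof.* Fix $U\subsetneq S$ and write $\Delta'=\Delta_U^{(j+1)}$. By (T2), $\Delta'$ vanishes on vectors with zero $U$-moments. For $U\subseteq V\subsetneq S$, property (T1) shows that $T_V^{(j)}y_j-y_j$ is such a vector. Hence
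$$\Delta'T_V^{(j)}y_j=\Delta'y_j. \tag{3}$$

For $U\subseteq V\subseteq S$, let $D_V$ be the sum of $\Delta_R^{(j)}$ over all $R\subsetneq S$ with $R\cup U=V$. When $V\ne S$ we have
$$T_V^{(j)}=\sum_{U\subseteq V'\subseteq V}D_{V'}.$$
Taking $V=U$ in (3) gives $\Delta'D_Uy_j=\Delta'y_j$. Induction on $|V|$ then gives $\Delta'D_Vy_j=0$ for $U\subsetneq V\subsetneq S$.

Since $X^{(j)}=\sum_VD_V$, we obtain
$$\Delta'y_{j+1}=\Delta'y_j-\Delta'X^{(j)}y_j=-\Delta'D_Sy_j.$$
This is the claimed formula. ∎

**Lemma 6.** For every $\mathcal F$ and $0<b_0\le b$ there are $c>0$, a lower bound on $t_1$, and choices of the constants in Algorithm 4 with the following property. Suppose the layout is regular and $d,\Lambda,1/\alpha\le m^c$. Then with high probability Transfer returns a transfer system from $I$ to $O$ with bound $m^{b_0}$, and $O\setminus I$ has at most $\alpha\cdot\mathrm{vol}$ packets.

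*Proof.* We use induction on $|\mathcal F|$. Put $\beta=b_0/100$ and take $q$ from Lemma 3. Apply the induction hypothesis to $\mathcal F\setminus\{S\}$ with exponent $\beta/(8q)$, obtaining $c'$. Take $c\le\min(\beta/10,c'/4)$.

Since $J=O(\Lambda)$, the recursive calls satisfy their hypotheses. Together they lose at most $\alpha\cdot\mathrm{vol}/2$ packets. Their systems have bound $K=m^{\beta/(8q)}$, so
$$\kappa:=(2^LK)^{2q}\le m^{\beta/3}.$$

*Products of the $F_j$ are flat.* Suppose $|S|\ge2$. For $j\ge2q$ put $\bar F_j=F_{j-1}\cdots F_{j-2q}$, so that $z_j=\bar F_jz_{j-2q}$.

Each block row or block column of $\bar F_j$ consists of at most $2^{2qL}$ terms of the form $\pm\Delta_{U_1}\cdots\Delta_{U_{2q}}$, with superscripts omitted. In each term, consecutive sets have union $S$. Group the factors in pairs. The term is then dominated by $K^{2q}$ times a convex combination of products of $q$ words of support $S$. By Lemma 3,
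$$\text{every row and column of }\bar F_j\text{ has norm at most }m^\beta/\sqrt s. \tag{4}$$

*The sampled coordinates control the decay.* All the matrices involved are block diagonal on $S$-cells. In one cell, $\bar F_j$ has $D\le2^Ls$ rows. If $f$ is a uniformly chosen row, then $Dff^T$ has mean $\bar F_j^T\bar F_j$ and Frobenius norm at most $2^Lm^{2\beta}$.

An average of $\lceil m^{9\beta}\rceil$ independent copies has expected Frobenius error $O(m^{-5\beta/2})$. By the bounded differences inequality, the error is at most $m^{-2\beta}$ with high probability. Consequently, for every $y$ supported in the cell,
$$\|z_j\|\le m^{-\beta}\|z_{j-2q}\|+m^2\|\phi y\|\qquad(2q\le j\le J). \tag{5}$$

*The call to Flatten.* Now let $S$ have any size. The matrix $\phi$ has $k\le m^{10\beta}$ rows. Since $\|z_j\|_1\le(2^LK)^{j+1}\|y\|_1$, its columns have norm at most $m^{J+2}$. So we can take $\log(1+\Phi)=O(J\log m)$, which gives $\theta_0\le m^{22\beta}$.

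Put $\theta=m^{45\beta}$. By Lemma 4, $H$ is $(S,\theta)$-bounded, and
$$\|\phi(\mathrm{Id}-H)e_i\|\le\eta m^{-9}\qquad(i\in I). \tag{6}$$
Flatten discards at most $m^{-\beta}s$ coordinates per cell. This costs at most $m^{-\beta}g\cdot\mathrm{vol}\le\alpha\cdot\mathrm{vol}/2$ packets in all, which proves the bound on $O\setminus I$.

The maps $T_U$ with $U\ne S$ keep their properties when restricted to $\mathbb R^I$. It remains to check $T_S$.

*Properties (T1) and (T2).* Property (T1) follows from $\mu_S(\Gamma y_J)=\mu_S(y_J)$.

For (T2), suppose $\mu_S(x)=0$. Then $\Delta_U^{(j)}x=0$ for all $U\subsetneq S$ and all $j$. So the recurrence started at $x$ has $y_j=x$ and $z_j=0$ throughout. Thus $\phi x=0$ in every cell, and $Hx=0$. Also $\Gamma x=0$. Therefore $T_Sx=0$.

*Property (T3).* Telescoping $x-y_J$ and using $\Delta_S=T_S-X^{(0)}$ gives
$$\Delta_Sx=(\mathrm{Id}-X^{(0)})Hx+\sum_{j=1}^{J-1}X^{(j)}y_j+\Gamma y_J. \tag{7}$$
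The first term is $(S,2^LK\theta)$-bounded. For the other terms take $x=e_i$ with $i\in I$. Then $\|y_0\|_1\le2\theta$, and all vectors are supported in the $S$-cell of $i$.

If $|S|=1$, the middle sum vanishes and $y_J=y_0$. By (6), the entries of $\Gamma y_J$ have magnitude at most $m^{-9}\le1/s$. This proves (T3) in that case.

Suppose $|S|\ge2$. The vector $X^{(j)}y_j$ is the sum of the blocks of $z_j$. For $1\le j<4q$, Lemma 5 expresses the corresponding operator as a sum of products of $j+1$ matrices $\Delta_U$, multiplied on the right by $\mathrm{Id}-H$. Consecutive sets in each product have union $S$. So this operator is $(S,2\theta\kappa^2)$-bounded.

For larger $j$ we use (4) and (5). When $j<2q$ we have $\|z_j\|_1\le2\theta\kappa$. The column bound in (4) then gives
$$\|z_j\|\le m^{47\beta}/\sqrt s \tag{8}$$
for $2q\le j<4q$. By (5) and (6),
$$\|z_j\|\le m^{-\beta}\|z_{j-2q}\|+\eta m^{-7}. \tag{9}$$
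Since $\sqrt s\le m$, this extends (8) to all $2q\le j\le J$. The row bound in (4) now gives $\|z_j\|_\infty\le m^{48\beta}/s$ for $j\ge4q$. Each of these terms of (7) is therefore $(S,2^Lm^{48\beta})$-bounded.

Finally, iterating (9) from $\|z_0\|\le m$ gives
$$\|z_J\|\le m^{-\Lambda-9}+2\eta m^{-7}\le3\eta m^{-7}.$$
For $l\in S$, the vector $T^{(J)}_{\{l\}}y_J$ is a block of $z_J$ and has the same $l$-moments as $y_J$. It has at most $m^2$ coordinates, so the entries of $\mu_l(y_J)$ have magnitude at most $3\eta m^{-6}$. The entries of $\Gamma y_J$ thus have magnitude at most $3m^{-6}\le1/s$.

Adding these bounds, $\Delta_S$ is $(S,m^{49\beta})$-bounded, and $49\beta\le b_0$. ∎

The constants are chosen without circularity. First $b$ determines $t_0$. The induction in Lemma 6 then determines finitely many pairs $(\beta,q)$, and these determine $c$ and $t_1$. The value of $t_1$ affects only the constants and logarithmic factors in Lemma 2.

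### 4.3 The sample

*Proof of Theorem 1.* Apply Lemma 6 to the family of all nonempty subsets of $[L]$, with $b_0=b$. By Lemmas 2 and 6, one pass of step 2 of Algorithm 1 leaves at most an $m^{-c}(\log m)^{O(1)}$ fraction of its rows without a class. So there are $O(1)$ passes and $O(m^b)$ classes.

Let row $i$ belong to a class of size $N$. For each $l$, some $\{l\}$-cell contains at least $N/n$ rows of the class. Hence $s_U\ge N/n$ for all $U$.

Put $y=T_{[L]}e_i=\sum_U\Delta_Ue_i$. By (T3),
$$\|y\|_1\le2^Lm^b,\qquad\|y\|_\infty\le2^Lm^b\,n/N,\qquad\|y\|\le2^Lm^b\sqrt{n/N}.$$

Sum (T1) over $l$. This writes $r_i$ as a combination of rows and ghosts, with coefficients $y$. Each ghost has norm at most $\eta$, so
$$|\langle r_i,x\rangle|\le2^Lm^b\Big(\sqrt{n/N}\,\|Ax\|+\eta\|x\|\Big).$$

Put $\lambda=n^{-\Lambda}$. Then $\eta^2/\lambda\le1/m\le n/N$, and Cauchy–Schwarz gives
$$\langle r_i,x\rangle^2\le2\cdot4^Lm^{2b}\,\frac nN\,\big(\|Ax\|^2+\lambda\|x\|^2\big).$$

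The probabilities in step 3 therefore satisfy the row sampling theorem. After the scaling in step 1 we have $\|A\|\ge1$, so the stated error bound follows.

Each class emits at most $\gamma n$ rows in expectation. By a Chernoff bound, the total is $O(nm^{4b}/\epsilon^2)$ with high probability. This is $O(n^{1+\delta}/\epsilon^2)$, because $m\le n^{L+1}$. ∎

**Corollary 7.** With the probability in Theorem 1, every singular value satisfies
$$|\sigma_k(\tilde A)^2-\sigma_k(A)^2|\le\epsilon\big(\sigma_k(A)^2+n^{-\Lambda}\sigma_1(A)^2\big).$$
If instead the algorithm is applied to $[A\ v]$ for a vector $v\in\mathbb R^m$, then for all $x$,
$$\big|\|\tilde Ax-\tilde v\|^2-\|Ax-v\|^2\big|\le\epsilon\|Ax-v\|^2+\epsilon n^{-\Lambda}\|[A\ v]\|^2(1+\|x\|^2).$$

*Proof.* The first claim follows from the Courant–Fischer theorem. For the second, treat $v$ as one more block, replace $L$ by $L+1$, and apply Theorem 1 to the vector $(x,-1)$. ∎

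## 5 Running Time and Shuffle Size

**Theorem 8.** In the setting of Theorem 1, with $c$ small enough, Algorithm 1 uses $O(mn^\delta)$ arithmetic operations. It can also be run in $O(\Lambda^{2^{L+1}})$ MapReduce rounds, with reduce-key complexity $O(m^\delta)$ and shuffle size $O(m^{1+\delta})$. Here $m$ is the number of input rows, and the bounds hold with probability $1-O(1/n)$.

In particular, the number of rounds is constant when $\Lambda$ is constant.

*Proof.* Sequentially, step 1 is a radix sort followed by $O(m(dL)^6)$ operations. In MapReduce we sort the rows by their sets of blocks and apply Section 2.1 along a tree. Each node receives $m^{\delta/2}$ rows and passes on at most $(dL)^2$, so the depth is constant. From here on, $m$ again denotes the reduced number of rows.

Multiplication by $E_U$ is one stage. In Split, all trials of one iteration run in parallel, as do all pieces and all calls at the same depth. Matching sign patterns to labels is a grouping by key. By Lemma 2, Split takes $O(1)$ stages. Their width is $m^{12/t_0}(\log m)^{O(1)}\le m^b$.

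Call a stage *linear* if it has the form
$$x\mapsto\Big(\big\langle u_i,\textstyle\sum_{a\in\mathrm{cell}(i)}x_av_a\big\rangle\Big)_i,$$
with $u_i$ and $v_i$ stored at coordinate $i$. The map $H$ is one linear stage, and $\Gamma$ is a sum of at most $L$ linear stages. By induction, each $T_U$ is a program of $O(\Lambda^{|\mathcal F|})$ linear stages and linear combinations. Its transpose is computed by reversing the program and exchanging $u$ with $v$.

A row of $\phi$ is obtained by applying the transpose of $y\mapsto z_j$ to a coordinate vector. This map is block diagonal, so one application serves all $S$-cells at once. The $\lceil m^{9\beta}\rceil$ applications for a given $j$ run in parallel.

Flatten takes $O(1)$ stages. Its sample has at most $m^{65\beta}$ columns, each of length at most $m^{10\beta}$. Its step 2 runs at most $m^{11\beta}$ times, on a single reducer, for a total of $O(m^{96\beta})\le m^b$ operations.

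Transfer makes $O(\Lambda)$ recursive calls in sequence. It follows that it takes $O(\Lambda^{2|\mathcal F|})$ stages of width $m^b$. All layouts are processed in parallel, and Algorithm 1 makes $O(1)$ passes.

For small $c$ there are at most $m^b$ stages and at most $gm\le m^{1+b}$ records. Each record stores $O(m^{2b})$ numbers. The total work and shuffle size are therefore $O(m^{1+5b})$, and $m^{5b}\le n^\delta$. With reducers that hold $m^b$ records, each stage takes $O(1)$ rounds. ∎

**Remark (precision).** Transfer does not need long numbers. The only exact property of $H$ that the proof uses is that $\phi x=0$ implies $Hx=0$. Its other properties are inequalities with room to spare. We may therefore round $\hat M^{-1}/s$ to $O(\Lambda\log m)$ binary places and take $\eta$ to be a power of two. If the entries given to Transfer have $w$ binary places, all stored coefficients then have $\Lambda^{O(1)}(w+\log m)$ bits.

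## 6 Conclusions and Future Directions

For any fixed number of nonzeros per row, a sample that preserves $A^TA$ in every direction, up to a negligible additive term, can be found in almost-linear time. When the condition number is polynomially bounded, a constant number of MapReduce rounds preserves every singular value to relative error. The only matrices inverted have dimension at most $n^\delta$.

The result is asymptotic. Its constants grow very quickly with $L$ and $1/\delta$, and we have not implemented it. Unlike DIMSUM, it begins by shuffling all the input rows, and only the later steps have costs bounded independently of $m$.

Three questions remain open. Can the dependence on $L$ be made polynomial? Can the factor $n^\delta$ be replaced by a power of $\log n$, as for graphs? Can the additive term be removed in exact arithmetic?
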